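# The partial vine copulas of one distribution: Compatibility, spurious dependence and a lower bound for structure selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A copula has one partial vine copula (PVC) for each regular vine, and its higher-order partial copulas depend on the vine. We determine how far this dependence can go in every dimension $d\ge3$. Prescribe a bivariate copula for every vine on every set of at least two variables. This family is a uniform limit of families of partial copulas if and only if the members built on the same vine of conditioning variables are margins of a common copula. Positive polynomial densities suffice for the approximation. For $d\ge4$, so do copulas whose variables are conditionally independent given any two of them, provided the density may vanish. For generic positive polynomial densities of sufficiently high degree, the partial Spearman's $\rho$ of all vines can locally be varied independently. Finally, the expected log-likelihoods of the PVCs can approximate any nonnegative function on the set of vines. Hence a selection procedure that sees only partial copulas and their mutual informations, each to a fixed accuracy, must in the worst case inspect a constant fraction of all vines, even if one PVC is almost exact.

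## 1. Introduction

Vine copulas describe a multivariate distribution by bivariate copulas arranged on a sequence of trees (Bedford and Cooke, 2002; Aas et al., 2009). They are usually fitted one tree at a time. Spanhel and Kurz (2019) identified the population limit of this procedure, the partial vine copula. Its building blocks, the higher-order partial copulas, generalize partial correlations. They are the target of nonparametric vine estimators (Nagler and Czado, 2016), and their estimates drive the standard method of structure selection (Dißmann et al., 2013).

Partial correlations are rigid: their $d(d-1)/2$ values on one vine determine their values on all others (Bedford and Cooke, 2002). Higher-order partial copulas behave differently. Spanhel and Kurz point out that two vines may assign different copulas to the same pair with the same conditioning set. They also construct a conditionally independent pair whose second-order partial copula has Spearman's $\rho$ equal to $1/27$. Nagler (2025) exhibits stronger spurious dependence numerically. For a fixed vine, Mroz, Fuchs and Trutschnig (2021) prove that the PVC is discontinuous in the uniform metric and can be far from the true copula. To our knowledge, it has not been determined which relations remain between the partial copulas of different vines.

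We show that, up to arbitrarily small uniform errors, only one evident relation remains: copulas which are by definition margins of one random vector must be compatible. Conditional independence given two or more variables adds no restriction. For Spearman's $\rho$ we obtain exact statements, including a local one that holds arbitrarily close to the independence copula. We then show that every ranking of the vines by the Kullback–Leibler divergence (KLD) of their PVCs occurs, and deduce a lower bound for selecting a vine from its partial copulas.

Our main construction starts from an observation of Mroz et al. (2021) on empirical copulas, namely that a conditioning variable can reveal the grid cell of all other variables. Storing information in the fine digits of a variable is also the device behind the hardness result of Shah and Peters (2020). We combine these ideas with dithering (Schuchman, 1964) and secret sharing (Shamir, 1979). The new step is to invert one round of the partial copula recursion approximately, for all vines at once.

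Section 2 sets up the notation for treating all vines together. Section 3 contains the characterization, and Section 4 treats conditional independence and generic densities. Section 5 concerns the KLD and structure selection, and Section 6 concludes. The proofs are collected in the appendix.

Throughout, $d\ge3$ and $U=(U_1,\dots,U_d)$ has an absolutely continuous copula $C$ with density $c$. We write $C^\perp$ for the independence copula of any dimension and $\|\cdot\|_\infty$ for the supremum norm. Let $\mathcal P_m$ be the set of copula densities that are polynomials of degree at most $m$ in each variable and are strictly positive on $[0,1]^d$. It is an open convex subset of a finite-dimensional affine space.

## 2. Regular vines and their higher-order partial copulas

A *vine* is a regular vine on a nonempty subset of $\{1,\dots,d\}$, and $|V|$ is its number of variables. Let $\mathcal E$ be the set of vines with $|V|\ge2$, and $\mathcal V$ the set of those with $|V|=d$. By Morales-Nápoles (2011),
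$$|\mathcal V|=\tfrac12\,d!\;2^{(d-2)(d-3)/2}.$$

We use the following standard facts (Kurowicka and Cooke, 2006). The last tree of $V\in\mathcal E$ has a single edge $(a,b;D)$, the *top edge*. Deleting $a$ or $b$ leaves sub-vines $V-a$ and $V-b$, which together determine $V$. If $|V|\ge3$, then $a$ is a conditioned variable of the top edge of $V-b$, and likewise for $b$ and $V-a$. Deleting both variables, in either order, gives the same vine on $D$. We call it the *core* of $V$. The core is empty if $|V|=2$.

**Definition 1 (Pointed vines).** A *pointed vine* is a pair $\nu=(V,a)$, where $V=\{a\}$ or $a$ is a conditioned variable of the top edge of $V$. Its *variable* is $v(\nu)=a$, its *base* is $V-a$, and its *level* is $|V|-1$. The set of pointed vines of level $k$ is $\mathcal N_k$.

If $V$ has top edge $(a,b;D)$, then
$$p(\nu)=(V-b,a),\qquad q(\nu)=(V-a,b)$$
are the *parent* and the *partner* of $\nu=(V,a)$. These two pointed vines are the *ends* of $V$.

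**Definition 2 (Higher-order partial copulas; Spanhel and Kurz, 2019).** Set $Y_{(\{a\},a)}=U_a$ and, recursively,
$$Y_\nu=F_{Y_{p(\nu)}\mid Y_{q(\nu)}}\big(Y_{p(\nu)}\mid Y_{q(\nu)}\big).\tag{1}$$
These uniform variables are the *partial probability integral transforms* (PPITs). For $V\in\mathcal E$, the *partial copula* $C_V$, of order $|V|-2$, is the joint cdf of the PPITs at the ends of $V$, listed in the order of their variables. Its density is $c_V$ and its Spearman's $\rho$ is $\rho_V$.

Every edge of a vine $V\in\mathcal V$ is the top edge of a sub-vine $V'$. The PVC $C^{\mathrm{PVC}}_V$ is the simplified vine copula that assigns $C_{V'}$ to this edge.

We write $C^{[k]}$ for the joint cdf of $(Y_\nu)_{\nu\in\mathcal N_k}$, so that $C^{[0]}=C$. Both ends of $V$ have the core of $V$ as their base. Partial copulas with the same core are therefore margins of one copula, which motivates the next definition.

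**Definition 3 (Compatibility).** A family $(B_V)_{V\in\mathcal E}$ of bivariate copulas is *compatible* if the following holds for every core $W$, including the empty one. There is a copula, indexed by the pointed vines with base $W$, whose margin at the ends of $V$ is $B_V$ for every $V$ with core $W$.

The compatible families form a compact convex set, and $(C_V)_{V\in\mathcal E}$ always belongs to it.

## 3. The joint range of the partial copulas of all vines

**Theorem 1 (The PPITs of each level can have any joint law).** *For $k=0,\dots,d-2$, let $\Gamma_k$ be any copula indexed by $\mathcal N_k$. For every $\varepsilon>0$ there is a copula $C$ with a strictly positive polynomial density such that*
$$\|C^{[k]}-\Gamma_k\|_\infty\le\varepsilon,\qquad k=0,\dots,d-2.\tag{2}$$
*Consequently, a family $(B_V)_{V\in\mathcal E}$ is a uniform limit of families of partial copulas if and only if it is compatible.*

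In the limit, nothing links partial copulas with different cores. This holds even when they refer to the same pair and the same conditioning set.

The mechanism is as follows. Let $Z$ be a discrete variable that we want to emerge from conditioning, and let $x$ be independent and uniform on a very long range of integers. Then $x-Z$ says almost nothing about $Z$, but given $x-Z$, ranking $x$ is the same as ranking $Z$. Different partners can hold different keys $x-Z$ and $x-Z'$, and thereby turn one variable into arbitrarily related outputs. The keys must be stored in the fine digits of the partners. Most of the proof consists in showing that these digits do not disturb later trees.

Exact equality cannot be required in Theorem 1, because pairwise independence of $U$ forces $C_V=C^\perp$ for all $V$. Nor can the uniform metric be replaced by total variation. If all bivariate margins are within $\delta$ of $C^\perp$ in total variation, then $\mathbb E|F_{a|b}(U_a|U_b)-U_a|\le\delta$, so the first-order partial copulas tend to $C^\perp$ as $\delta\to0$.

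For Spearman's $\rho$, however, the approximation error can be removed. Let $\mathcal R\subset\mathbb R^{\mathcal E}$ be the set of vectors of Spearman's $\rho$ of compatible families.

**Corollary 1 (Exact values of Spearman's $\rho$).** *The set $\mathcal R$ is compact and convex, contains every attainable vector $(\rho_V)_{V\in\mathcal E}$, and has the origin in its interior. Every interior point is attained by a strictly positive polynomial density. In particular, every pattern of signs in $\{-,0,+\}^{\mathcal E}$ occurs.*

**Example 1.** Let $d=4$. Four vines $V_{st}$, $s,t\in\{2,3\}$, have top edge $(1,4;23)$. The first tree of $V_{st}$ has the edges $23$, $1s$ and $4t$. Each vine gives a measure $\rho_{st}$ of the dependence of $U_1$ and $U_4$ given $(U_2,U_3)$. The four vines share their core, and four pointed vines have this core as their base.

Every correlation matrix of dimension at most nine is the Spearman matrix of a copula (Devroye and Letac, 2015). By Theorem 1, the closure of the attainable quadruples is therefore
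$$\big\{(\langle e_s,f_t\rangle)_{s,t}\colon e_2,e_3,f_2,f_3\text{ unit vectors in }\mathbb R^4\big\}.$$
Thus the D-vine 1–2–3–4 can report a value near $1$ while the D-vine 1–3–2–4 reports a value near $-1$. On the other hand,
$$|\rho_{22}+\rho_{23}+\rho_{32}-\rho_{33}|\le|f_2+f_3|+|f_2-f_3|\le2\sqrt2,$$
and the constant is sharp. This is the inequality of Tsirelson (1980).

## 4. Conditional independence and generic densities

Spanhel and Kurz (2019) show that conditional independence does not imply partial independence from the third tree on. The next theorem shows that, up to uniform approximation, it places no restriction on the partial copulas.

**Theorem 2 (Arbitrary spurious dependence).** *Let $d\ge4$, and let $\Gamma_0,\dots,\Gamma_{d-2}$ and $\varepsilon$ be as in Theorem 1. Then (2) can be achieved within either of the following classes.*

*(i) Copulas with a piecewise constant density, which may vanish, such that for every $D$ with $|D|\ge2$ the variables outside $D$ are mutually conditionally independent given $U_D$.*

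*(ii) Copulas with a strictly positive piecewise constant density such that $U_1,\dots,U_d$ is a Markov chain of order two.*

In case (i), all conditional copulas beyond the second tree are independence copulas, for every vine. In case (ii), this holds for the D-vine $1,\dots,d$. The number two cannot be lowered, because a first-order partial copula is the expectation of its conditional copula.

Within a single vine, compatibility is automatic. The edges of tree $k+1$ form a forest on $\mathcal N_k$, and arbitrary bivariate copulas can be joined along a forest by conditional independence. Hence a D-vine copula with positive density that is truncated after its second tree can have approximately any $d(d-1)/2$ copulas as the pair-copulas of its PVC.

The copulas constructed so far vary on fine scales. Nevertheless, they have a consequence for copulas without such variation.

**Theorem 3 (Local variation independence).** *There is an $m_0=m_0(d)$ such that, for every $m\ge m_0$, the map $c\mapsto(\rho_V)_{V\in\mathcal E}$ is real analytic on $\mathcal P_m$ and has rank $|\mathcal E|$ outside a closed Lebesgue null set.*

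At a point of full rank, any one $\rho_V$ can be changed slightly while all others stay fixed. Such points lie arbitrarily close to the density $c\equiv1$, with all derivatives. For $d=4$ and $d=5$, the partial Spearman's $\rho$ thus have 42 and 640 degrees of freedom, whereas the partial correlations have 6 and 10.

## 5. Approximations based on different vines

For $V\in\mathcal E$, let $I_V=\int c_V\log c_V\ge0$ be the mutual information of $C_V$. If $c$ is continuous and strictly positive, the expected log-likelihood and the KLD of the PVC on $V\in\mathcal V$ are
$$\ell(V)=\mathbb E\log c_V^{\mathrm{PVC}}(U)=\sum_{V'}I_{V'},\qquad D_{KL}(C\,\|\,C_V^{\mathrm{PVC}})=\int c\log c-\ell(V),\tag{3}$$
where $V'$ runs over the sub-vines of $V$ in $\mathcal E$, including $V$. In particular $\ell\ge0$. Up to closure, this is the only restriction.

**Theorem 4 (Every likelihood profile can be approximated).** *Let $t\colon\mathcal V\to[0,\infty)$ and $\varepsilon>0$. There is a copula with a strictly positive $C^\infty$ density such that*

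*(i) $\|C_V-C^\perp\|_\infty\le\varepsilon$ for all $V\in\mathcal E$, and $I_V\le\varepsilon$ for all $V\in\mathcal E\setminus\mathcal V$;*

*(ii) $|I_V-t(V)|\le\varepsilon$ and $|\ell(V)-t(V)|\le\varepsilon$ for all $V\in\mathcal V$;*

*(iii) $\big|D_{KL}(C\,\|\,C_V^{\mathrm{PVC}})-\sum_{V'\in\mathcal V\setminus\{V\}}t(V')\big|\le\varepsilon$ for all $V\in\mathcal V$.*

Every strict ranking of the vines therefore occurs. If $t$ is concentrated on one vine, the PVC of that vine is almost exact, while all other PVCs fit hardly better than independence.

To state the consequence for structure selection, define an *$\varepsilon$-query* as follows. The procedure names a vine $V\in\mathcal E$. It receives some copula within uniform distance $\varepsilon$ of $C_V$ and some number within $\varepsilon$ of $I_V$. This models searches guided by fitted pair-copulas, their rank correlations or their log-likelihoods.

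**Corollary 2 (Lower bound for structure selection).** *Let $\varepsilon,M>0$. Consider a possibly randomized procedure that makes at most $N$ adaptive $\varepsilon$-queries and returns a vine $\hat V\in\mathcal V$. There are a copula with a strictly positive $C^\infty$ density and admissible answers to the queries such that*
$$\min_{V\in\mathcal V}D_{KL}(C\,\|\,C_V^{\mathrm{PVC}})\le\varepsilon,\qquad \mathbb P\Big(D_{KL}(C\,\|\,C_{\hat V}^{\mathrm{PVC}})\ge M\Big)\ge1-\frac{N+1}{|\mathcal V|}.$$

Success with probability one half thus requires at least $|\mathcal V|/2-1$ queries. The corollary does not cover procedures that use further information, such as the tests of the simplifying assumption employed by Kraus and Czado (2017).

## 6. Conclusion

We described the uniform closure of the joint range of all higher-order partial copulas. The dependence on the vine and the spurious dependence found by Spanhel and Kurz (2019) are both as large as compatibility permits. Likewise, the expected log-likelihoods of the other PVCs place no bound on that of a given one.

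Apart from Theorem 3, these are worst-case statements. We give no useful bounds on the degrees or derivatives of the densities, and we make no claim about the size of the effects in data. The results show that comparisons between vines, and guarantees for searches based on partial copulas, need assumptions beyond positivity and infinite differentiability of the density.

## References

Aas, K., Czado, C., Frigessi, A. and Bakken, H. (2009). Pair-copula constructions of multiple dependence. *Insurance Math. Econom.* 44, 182–198.

Bedford, T. and Cooke, R. M. (2002). Vines: a new graphical model for dependent random variables. *Ann. Statist.* 30, 1031–1068.

Devroye, L. and Letac, G. (2015). Copulas with prescribed correlation matrix. In *Séminaire de Probabilités XLVII*, 585–601. Springer.

Dißmann, J., Brechmann, E. C., Czado, C. and Kurowicka, D. (2013). Selecting and estimating regular vine copulae and application to financial returns. *Comput. Statist. Data Anal.* 59, 52–69.

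Kraus, D. and Czado, C. (2017). Growing simplified vine copula trees: improving Dißmann's algorithm. arXiv:1703.05203.

Kurowicka, D. and Cooke, R. M. (2006). *Uncertainty Analysis with High Dimensional Dependence Modelling*. Wiley.

Morales-Nápoles, O. (2011). Counting vines. In *Dependence Modeling: Vine Copula Handbook*. World Scientific.

Mroz, T., Fuchs, S. and Trutschnig, W. (2021). How simplifying and flexible is the simplifying assumption in pair-copula constructions: analytic answers in dimension three and a glimpse beyond. *Electron. J. Stat.* 15. arXiv:2006.06542.

Nagler, T. (2025). Simplified vine copula models: state of science and affairs. arXiv:2410.16806.

Nagler, T. and Czado, C. (2016). Evading the curse of dimensionality in nonparametric density estimation with simplified vine copulas. *J. Multivariate Anal.* 151, 69–89.

Rüschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. *J. Statist. Plann. Inference* 139, 3921–3927.

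Schuchman, L. (1964). Dither signals and their effect on quantization noise. *IEEE Trans. Commun. Technol.* 12, 162–165.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48, 1514–1538.

Shamir, A. (1979). How to share a secret. *Commun. ACM* 22, 612–613.

Spanhel, F. and Kurz, M. S. (2019). Simplified vine copula models: Approximations based on the simplifying assumption. *Electron. J. Stat.* 13, 1254–1291. Preprint version: The partial vine copula, arXiv:1510.06971.

Tsirelson, B. S. (1980). Quantum generalizations of Bell's inequality. *Lett. Math. Phys.* 4, 93–100.

## Appendix

### A.1. Continuity of the recursion

An *array of level $k$* is any random vector $Y=(Y_\nu)_{\nu\in\mathcal N_k}$ with uniform margins. Its *successor* $Y^+$ is obtained by applying (1) for all $\nu\in\mathcal N_{k+1}$. Since this operation is not weakly continuous, we need a stronger notion of convergence.

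Let $|V|\ge k+2$, and let $\alpha,\beta\in\mathcal N_k$ be the *ancestors* of the ends of $V$, obtained by taking parents $|V|-k-2$ times. A pointed vine is *inside* $V$ if its vine is a sub-vine of the core of $V$, possibly the core itself.

Parents and partners of pointed vines inside $V$ are inside $V$. So is the partner of every ancestor of an end of $V$. Indeed, the ends have the core as their base, the base of $p(\nu)$ is contained in that of $\nu$, and the vine of $q(\nu)$ is the base of $\nu$.

We call $Y$ *regular* if for every such $V$ there is a $\sigma$-field $\mathcal F_V$ such that

- $Y_\mu$ is $\mathcal F_V$-measurable for all $\mu\in\mathcal N_k$ inside $V$, and
- $(Y_\alpha,Y_\beta)$ has a conditional density $f_V$ given $\mathcal F_V$.

For regular arrays on a common probability space, we write $Y^n\Rightarrow Y$ if $Y^n\to Y$ in probability and the $\sigma$-fields can be chosen such that $\mathbb E\|f^n_V-f_V\|_1\to0$ for all $V$. The $\sigma$-fields may depend on $n$.

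**Lemma 1.** *(a) For $k\le d-3$, the successor of a regular array is a regular array, and $Y^n\Rightarrow Y$ implies $(Y^n)^+\Rightarrow Y^+$. Hence the cdfs of all iterated successors up to level $d-2$ converge uniformly.*

*(b) For $k\le d-2$, the map $c\mapsto C^{[k]}$ is continuous from $L^1$ to the uniform metric.*

*Proof.* (a) Let $\nu\in\mathcal N_{k+1}$. By regularity, $(Y_{p(\nu)},Y_{q(\nu)})$ has a density $c_\nu$, which is the expectation of its conditional density. Thus $\|c^n_\nu-c_\nu\|_1\to0$. Let $g_\nu=c_\nu(\cdot,Y_{q(\nu)})$, and let $\gamma_\nu$ be the cdf of this random density. Then $Y^+_\nu=\gamma_\nu(Y_{p(\nu)})$ is uniform.

Since $Y_{q(\nu)}$ and $Y^n_{q(\nu)}$ are uniform, every continuous $\psi$ satisfies
$$\mathbb E\|g^n_\nu-g_\nu\|_1\le\|c^n_\nu-c_\nu\|_1+2\|c_\nu-\psi\|_1+\mathbb E\|\psi(\cdot,Y^n_{q(\nu)})-\psi(\cdot,Y_{q(\nu)})\|_1 .$$
Letting $n\to\infty$ and then $\psi\to c_\nu$ gives $\mathbb E\|g^n_\nu-g_\nu\|_1\to0$. It follows that $(Y^n)^+\to Y^+$ in probability.

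Now let $|V|\ge k+3$, and let $\nu,\tilde\nu\in\mathcal N_{k+1}$ be the ancestors of its ends. Their parents are $\alpha,\beta$. The densities $g_\nu,g_{\tilde\nu}$ are $\mathcal F_V$-measurable, and so are all $Y^+_\mu$ with $\mu$ inside $V$. Define
$$(\mathcal A\psi)(s,t)=\psi\big(\gamma_\nu(s),\gamma_{\tilde\nu}(t)\big)\,g_\nu(s)\,g_{\tilde\nu}(t).$$
This is an isometry of $L^1([0,1]^2)$ into itself. For continuous $\psi$, the function $\mathcal A\psi\in L^1$ depends continuously on $(g_\nu,g_{\tilde\nu})\in L^1\times L^1$. By the isometry property, the same holds for every $\psi\in L^1$.

Almost surely $g_\nu(Y_\alpha)g_{\tilde\nu}(Y_\beta)>0$. Hence $f_V$ vanishes almost everywhere on the set where $g_\nu\otimes g_{\tilde\nu}$ does. Therefore $f_V=\mathcal Af^+_V$ with
$$f_V^+=\frac{f_V}{g_\nu\otimes g_{\tilde\nu}}\circ(\gamma_\nu^{-1},\gamma_{\tilde\nu}^{-1}),$$
and $f_V^+$ is the conditional density of $(Y^+_\nu,Y^+_{\tilde\nu})$ given $\mathcal F_V$. This proves regularity. Moreover,
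$$\|f_V^{n,+}-f_V^+\|_1=\|f_V^n-\mathcal A^nf_V^+\|_1\le\|f_V^n-f_V\|_1+\|\mathcal Af_V^+-\mathcal A^nf_V^+\|_1 .$$
The right side tends to zero in probability, as is seen along almost surely convergent subsequences. The left side is at most 2, so its expectation tends to zero. Finally, weak convergence of copulas is uniform.

(b) For $V$ with top edge $(a,b;D)$, take $\mathcal F_V=\sigma(U_D)$. This shows that $U$ is regular. If $c^n\to c$ in $L^1$, couple $U^n$ and $U$ so that $\mathbb P(U^n\ne U)\to0$. Then
$$\mathbb E\|f^n_V-f_V\|_1\le2\,\mathbb P(U^n\ne U)+2\|c^n-c\|_1\to0,$$
and (a) applies. ∎

### A.2. Proof of Theorem 1

We prove a version with parameters, which is needed for Corollary 1.

**Proposition 1.** *Let $\Theta$ be a compact metric space, and let $\theta\mapsto\Gamma_k^\theta$ be continuous in the uniform metric for $k=0,\dots,d-2$. For every $\varepsilon>0$ there are an $m$ and a continuous map $\theta\mapsto c^\theta\in\mathcal P_m$ such that (2) holds for every $\theta$.*

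The first assertion of Theorem 1 is the case of a single parameter value. For the second, note that the bases partition $\mathcal N_k$. Given a compatible family, take for $\Gamma_k$ the product of the copulas in Definition 3 over all bases with $k$ variables. The converse holds because the compatible families form a closed set.

**Notation.** Let $X$ take values in a finite totally ordered set, and let $\xi$ be discrete. We use the conditional distributional transform (Rüschendorf, 2009),
$$\langle X,t\mid\xi\rangle=\big[\mathbb P(X<x\mid\xi)+t\,\mathbb P(X=x\mid\xi)\big]_{x=X},$$
and write $\langle X,t\rangle$ for its unconditional version. Tuples are ordered lexicographically, so that
$$\langle(X,X'),t\mid\xi\rangle=\big\langle X,\langle X',t\mid\xi,X\rangle\mid\xi\big\rangle.\tag{4}$$

A *labelled family* of level $k$ consists of random vectors $X^\theta=(X^\theta_j)_{j\in\mathcal N_k}$ with totally ordered coordinates. They have a common finite support, on which the probabilities are positive and continuous in $\theta$. The associated array is
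$$Y_j=\langle X_j,T_{v(j)}\rangle,$$
where $T_1,\dots,T_d$ are independent uniform variables that are independent of $X$.

This array is regular. For $V$ with top edge $(a,b;D)$, take $\mathcal F_V=\sigma(X,T_e\colon e\ne a,b)$. Then $f_V$ is the uniform density on the rectangle determined by $(X_\alpha,X_\beta)$. Since $Y_j$ is equivalent to $(X_j,T_{v(j)})$, and parent and partner have different variables,
$$Y_\nu^+=\langle X_{p(\nu)},T_{v(\nu)}\mid X_{q(\nu)}\rangle.\tag{5}$$

We prove the following claim by downward induction on $k$.

> For every $\varepsilon>0$ there is a labelled family of level $k$ whose array and iterated successors have cdfs within $\varepsilon$ of $\Gamma_k^\theta,\dots,\Gamma^\theta_{d-2}$, for all $\theta$.

**Step 1: The leading digit.** Fix an integer $r\ge(|\mathcal N_k|+1)/\varepsilon$. Let $\xi\sim(1-\frac1r)\Gamma_k^\theta+\frac1rC^\perp$, and put $G_j=\lceil r\xi_j\rceil$ and $G=(G_j)_{j\in\mathcal N_k}$. If the first entry of each label $X_j$ is $G_j$, then $\lceil rY_j\rceil=G_j$. The cdfs of $Y$ and $\xi$ then agree on the grid of mesh $1/r$, so the cdf of $Y$ is within $\varepsilon$ of $\Gamma_k^\theta$. For $k=d-2$, the choice $X_j=G_j$ proves the claim.

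**Step 2: The construction.** Let $k<d-2$, and let $Z=(Z_\nu)_{\nu\in\mathcal N_{k+1}}$ satisfy the claim at level $k+1$ with accuracy $\varepsilon/2$. We may assume $Z_\nu\in\{1,\dots,h\}$. Write its array as
$$\tilde Y_\nu=\langle Z_\nu,S_{v(\nu)}\rangle,$$
with independent uniform variables $S_1,\dots,S_d$.

Let $n>d$ be a large prime. The following variables are independent of each other and of $(Z,S)$:

- the vector $G$ from Step 1;
- counters $x_j$, uniform on $\{1,\dots,n\}$, for $j\in\mathcal N_k$;
- a variable $w$, uniform on $\mathbb Z_Q$;
- shifts $K_a$, uniform on $\{0,\frac1L,\dots,\frac{L-1}L\}$, and uniform variables $T_a$, for $a=1,\dots,d$.

Here $Q$ is a prime exceeding both $|\mathcal N_k|$ and the number of values of $(x,Z)$. Let $\delta_n>0$ be the smallest probability of a value of $(x,Z,w)$, minimized over $\theta$. We take $L$ to be a prime with $L\ge n/\delta_n$.

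Encode $(x,Z)$ injectively as an element $s\in\mathbb Z_Q$, and number $\mathcal N_k$ as $1,\dots,|\mathcal N_k|$. Put $\sigma_j=s+jw \bmod Q$. Each single $\sigma_j$ is uniform and independent of $(x,Z)$. These shares will only be used in A.4. Define
$$P_a=\lfloor nS_a+K_a\rfloor,\qquad \kappa_j=\Big(\big(x_{p(\mu)}-Z_\mu\big)_{\mu\colon q(\mu)=j},\ \sigma_j\Big),$$
and
$$X_j=\big(G_j,\ G,\ K,\ x_j,\ P_{v(j)},\ \kappa_j\big).\tag{6}$$
This is a labelled family, and Step 1 gives the required accuracy at level $k$.

**Step 3: The successor.** Let $\nu\in\mathcal N_{k+1}$, and put $i=p(\nu)$, $j=q(\nu)$ and $a=v(\nu)$. The label $X_j$ reveals $(G,K)$. Furthermore, $(G,K,S)$ is independent of $(x,Z,w)$, and $v(j)\neq a$. By (4) and (5),
$$Y^+_\nu=\langle x_i,R_\nu\mid x_j,\kappa_j\rangle,\qquad R_\nu=\langle P_a,J_\nu\mid K_a\rangle,\qquad J_\nu=\langle\kappa_i,T_a\mid x_i,x_j,\kappa_j\rangle.\tag{7}$$
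Since $\kappa_j$ contains $x_i-Z_\nu$, we may replace $x_i$ by $Z_\nu$ in the first formula.

The pointed vines $\mu$ with partner $j$ have distinct parents, all different from $j$. Hence the conditional probability, given $Z=z$, of a value of $(x_j,\kappa_j)$ with keys $(\zeta_\mu)$ is a constant times
$$\mathbf 1\{1\le \zeta_\mu+z_\mu\le n\text{ for all }\mu\text{ with }q(\mu)=j\}.$$
Let $A_n$ be the event that all counters lie in $[h,n-h]$. Then $\mathbb P(A_n)\to1$, and on $A_n$ the indicator equals one for every $z$. On this event, the conditional law of $Z$ given $(x_j,\kappa_j)$ is its unconditional law. Therefore
$$Y_\nu^+=\langle Z_\nu,R_\nu\rangle\quad\text{on }A_n.\tag{8}$$
Both $R_\nu$ and $S_a$ lie in the interval $\{y\in[0,1]\colon\lfloor ny+K_a\rfloor=P_a\}$, so
$$|R_\nu-S_a|\le1/n.\tag{9}$$

**Step 4: The shifts conceal the keys.** Let $|V|\ge k+3$, with top edge $(a,b;D)$ and ancestors $\alpha,\beta\in\mathcal N_{k+1}$. Set
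$$\mathcal F^n_V=\sigma\big(x,Z,w,(K_e,S_e,T_e)_{e\ne a,b}\big).$$
By (7), $Y_\mu^+$ is $\mathcal F_V^n$-measurable for all $\mu$ inside $V$. Given $\mathcal F_V^n$, the variables $R_\alpha$ and $R_\beta$ are independent, and $Y^+_\alpha$ and $Y^+_\beta$ are strictly increasing affine functions of them.

Given $\mathcal F^n_V$, the variable $J_\alpha$ is independent of $(K_a,S_a)$ and uniform on an interval $\Lambda\subset[0,1]$ of length $|\Lambda|\ge\delta_n$. If we also condition on $K_a$, then $R_\alpha$ has a density. At a point $y\in[\frac1n,1-\frac1n]$, it equals $|\Lambda|^{-1}\mathbf 1_\Lambda(ny+K_a\bmod1)$.

Among $L$ equally spaced points modulo one, the number lying in $\Lambda$ differs from $L|\Lambda|$ by at most one. Averaging over $K_a$, the conditional density $f$ of $R_\alpha$ given $\mathcal F^n_V$ therefore satisfies
$$|f-1|\le\frac1{L\delta_n}\le\frac1n\quad\text{on }[\tfrac1n,1-\tfrac1n].$$
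Hence $\|f-1\|_1=2\int(1-f)_+\le6/n$. The same holds for $R_\beta$. By (8), on the $\mathcal F_V^n$-measurable event $A_n$, the conditional density of $(Y^+_\alpha,Y^+_\beta)$ is within $12/n$ in $L^1$ of the uniform density on the rectangle determined by $(Z_\alpha,Z_\beta)$.

**Step 5: Passing to the limit.** Let $n\to\infty$ through the primes, and let $\theta_n\to\theta$. Couple $Z^{\theta_n}$ and $Z^\theta$ so that they agree with probability tending to one, and use the same $S$ for all $n$. The endpoints of the rectangles depend continuously on the parameter, and their side lengths are bounded away from zero. Thus (8), (9) and Step 4 give
$$(Y^{n,\theta_n})^+\Rightarrow\tilde Y^\theta .$$
By Lemma 1(a), the cdfs at the levels $k+1,\dots,d-2$ converge to those generated by $\tilde Y^\theta$. Since this holds for every convergent sequence $\theta_n$ and $\Theta$ is compact, the convergence is uniform in $\theta$. A sufficiently large $n$ proves the claim at level $k$.

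**Step 6: Smoothing.** At level 0, the claim yields piecewise constant copula densities $\bar c^\theta$ that are $L^1$-continuous in $\theta$. Let $b_mc$ be the density of the Bernstein approximation of order $m$ of the copula with density $c$. The operator $b_m$ is the Kantorovich operator. It is a linear contraction of $L^1$, maps copula densities to polynomial copula densities, and satisfies $b_mc\to c$ in $L^1$.

The densities $c_m^\theta=(1-\frac1m)b_m\bar c^\theta+\frac1m$ belong to $\mathcal P_m$ and are continuous in $\theta$. They satisfy $c_m^{\theta_m}\to\bar c^\theta$ in $L^1$ whenever $\theta_m\to\theta$. Applying the claim with $\varepsilon/2$, and then Lemma 1(b) and the compactness argument of Step 5, proves Proposition 1. ∎

### A.3. Proof of Corollary 1

Spearman's $\rho$ is affine and 12-Lipschitz in the uniform metric. Hence $\mathcal R$ is compact and convex, and it clearly contains all attainable vectors.

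Suppose that $3\sum_V|r_V|\le1$. For each core $W$, consider the density
$$1+3\sum_Vr_V(1-2y_{\alpha(V)})(1-2y_{\beta(V)}),$$
where the sum runs over the vines with core $W$, and $\alpha(V),\beta(V)$ are their ends. These densities define a compatible family with Spearman's $\rho$ equal to $(r_V)$. Thus the origin is an interior point.

Let $r^*$ be any interior point. Choose a simplex $\Theta\subset\mathcal R$ containing a closed supremum-norm ball $B$ of radius $\delta>0$ around $r^*$. For each vertex, choose copulas $\Gamma_0,\dots,\Gamma_{d-2}$ that realize it, and extend them affinely to $\Theta$. Proposition 1 with $\varepsilon=\delta/24$ gives a continuous family $c^\theta\in\mathcal P_m$ with
$$\|\rho(c^\theta)-\theta\|_\infty\le\delta/2.$$
If $\|r-r^*\|_\infty\le\delta/2$, the map $\theta\mapsto r+\theta-\rho(c^\theta)$ sends $B$ into itself. It is continuous by Lemma 1(b). Brouwer's theorem gives a $\theta$ with $\rho(c^\theta)=r$. Hence $\rho(\mathcal P_m)$ contains a neighbourhood of $r^*$. ∎

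### A.4. Proof of Theorem 2

(i) We modify the construction (6) at level $k=0$, where $\mathcal N_0=\{1,\dots,d\}$, and omit the smoothing.

Put $\hat S_a=\lfloor nLS_a\rfloor\in\mathbb Z_{nL}$. Then $P_a$ is a function of $(K_a,\hat S_a)$. Take further independent variables $w_e$ and $M_{ae}$ for $a\ne e$, all uniform on $\mathbb Z_{nL}$. With arithmetic modulo $nL$, define
$$\tau_{ae}=\hat S_e+(a-e)w_e,\qquad \tau_a=(\tau_{ae})_{e=1}^d,\qquad \eta_a=\big(\hat S_a,(\tau_{ae}+M_{ae})_{e\ne a}\big).$$
For $a\neq b$, the difference $a-b$ is invertible modulo $nL$. Hence $(\hat S_e,w_e)_e\mapsto(\tau_a,\tau_b)$ is a bijection, and $\tau_a$ and $\tau_b$ are independent and uniform. The new labels are
$$X_a^*=(G_a,\ G,\ K,\ M,\ x_a,\ P_a,\ \kappa_a,\ \eta_a),$$
and we set $U_a=\langle X_a^*,T_a\rangle$. Step 1 of A.2 still gives (2) at level 0.

We claim that the law of the successor is unchanged. The label $X_b^*$ is equivalent to $(G,K,M,x_b,\kappa_b,\tau_b)$, and $\tau_a$ is independent of $(G,K,M,x,Z,w,\tau_b)$. Given $X_b^*$, the successive conditional laws of $x_a$, $P_a$ and $\kappa_a$ are therefore as before. Given these entries as well, $\eta_a$ is uniform on its values consistent with $(K_a,P_a)$. Thus (7) holds with $T_a$ replaced by
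$$T_a^*=\langle\eta_a,T_a\mid K_a,P_a\rangle.$$

Because of the masks $M_{ae}$, the variables $\eta_1,\dots,\eta_d$ are conditionally independent given $(G,K,P,x,Z,w)$, each with the uniform law just described. Hence $T_1^*,\dots,T_d^*$ are independent uniform variables that are independent of $(G,K,P,x,Z,w)$. Since (7) involves $S$ only through $P$, the claim follows. The law at level 1 determines the laws at all higher levels, so (2) holds.

Any two labels $X_a^*$ and $X_b^*$ determine all labels. Indeed, $(\sigma_a,\sigma_b)$ determines $(x,Z,w)$, and $(\tau_a,\tau_b)$ determines all $\hat S_e$ and $w_e$. For $|D|\ge2$, conditioning on $U_D$ is thus the same as conditioning on $(X^*,T_D)$. Each remaining $U_e$ is then a function of $T_e$ alone, which proves (i).

(ii) Let $c$ be a density from (i) with accuracy $\varepsilon/2$, and put $c^\lambda=(1-\lambda)c+\lambda$ for $0<\lambda<1$. With subscripts denoting margins, define
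$$\tilde c^\lambda=\prod_{i=1}^{d-2}c^\lambda_{i,i+1,i+2}\Big/\prod_{i=2}^{d-2}c^\lambda_{i,i+1}.$$
This is a strictly positive, piecewise constant copula density of a Markov chain of order two. By (i), $c$ is also the density of such a chain. Hence $\tilde c^\lambda\to c$ almost everywhere on $\{c>0\}$ as $\lambda\to0$. It follows that $\|\tilde c^\lambda-c\|_1=2\int(c-\tilde c^\lambda)_+\to0$, and Lemma 1(b) completes the proof. ∎

### A.5. Proof of Theorem 3

A function on a closed cube is called analytic if it extends analytically to a neighbourhood.

**Lemma 2.** *For $c\in\mathcal P_m$ we have $Y_\nu=y_\nu(U)$, where $y_\nu$ is jointly analytic in $(c,u)$ and involves only the variables of the vine of $\nu$. As a function of $u_{v(\nu)}$, it maps $[0,1]$ onto itself with a strictly positive derivative. Each $c_V$ is strictly positive and jointly analytic in $c$ and its arguments.*

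*Proof.* We use induction on the level, the case of level 0 being clear. Let $V$ have top edge $(a,b;D)$ and ends $\alpha,\beta$. The function $y_\alpha$ does not involve $u_b$, and $y_\beta$ does not involve $u_a$. Hence
$$H_V(u)=\big(y_\alpha(u),y_\beta(u),(u_e)_{e\ne a,b}\big)$$
is a bijection of the cube. Its Jacobian has absolute value $\partial_ay_\alpha\,\partial_by_\beta>0$, so its inverse is jointly analytic. We have $c_V=\pi_Vc$, where
$$(\pi_Vf)(s,t)=\int_{[0,1]^{d-2}}\frac{f}{\partial_ay_\alpha\,\partial_by_\beta}\big(H_V^{-1}(s,t,z)\big)\,dz.\tag{10}$$
Thus $c_V$ is positive and jointly analytic. Consequently $y_{(V,a)}=\int_0^{y_\alpha}c_V(s,y_\beta)\,ds$ has the stated properties, and so does $y_{(V,b)}$. ∎

By Lemma 2, $\rho$ is analytic on $\mathcal P_m$. By A.3, $\rho(\mathcal P_{m_0})$ has nonempty interior for some $m_0$, and so does $\rho(\mathcal P_m)$ for every $m\ge m_0$. Sard's theorem gives a point of $\mathcal P_m$ at which some minor of order $|\mathcal E|$ of the derivative is nonzero. This minor is analytic on the connected set $\mathcal P_m$, so its zero set is closed and null. ∎

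### A.6. Proof of Theorem 4

Fix a small $\delta>0$. We choose a generic density near independence and then add one oscillation for each vine.

**Step 1: A generic starting point.** Consider the following analytic functions of $c\in\mathcal P_m$:
$$\int(y_\nu-y_\mu)^2\,du,\qquad\int(\partial_ey_\nu)^2\,du.$$
Here $\nu\ne\mu$ range over $\mathcal N_{d-2}$, and $e$ ranges over the variables of the vine of $\nu$. For large $m$, none of these functions vanishes identically.

For the first kind, apply Theorem 1 with $\Gamma_{d-2}=C^\perp$ and $\varepsilon=1/5$. Two equal PPITs would have a joint cdf at distance $1/4$ from $C^\perp$.

For the second kind, let $a=v(\nu)$. The case $e=a$ is covered by Lemma 2. For $e\ne a$, take $c=1+\frac12(1-2u_a)(1-2u_e)$. By induction, the PPITs at the ends of a vine are then independent unless the conditioned pair of its top edge is $\{a,e\}$. Hence $y_\nu=F_{a|e}(u_a|u_e)$, which depends on $u_e$.

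We can therefore choose $c_0\in\mathcal P_m$ arbitrarily close to $1$ at which all these functions are nonzero. By Lemma 2, we may require that $\int c_0\log c_0$, all $I_V$ and all $\|C_V-C^\perp\|_\infty$ are at most $\delta$.

From now on, $y_\nu$, $H_V$ and $\pi_V$ refer to $c_0$. Let $\mathcal K$ be the set of strictly positive $C^\infty$ densities with the same $(d-1)$-dimensional margins as $c_0$. All $c\in\mathcal K$ have the same functions $y_\nu$ up to level $d-2$, and the same $C_V$ for $V\notin\mathcal V$. For $V\in\mathcal V$, they satisfy $c_V=\pi_Vc$.

**Step 2: A phase for each vine.** Let $V\in\mathcal V$ have top edge $(a,b;D)$ and ends $\alpha,\beta$. Put $\Phi=y_\alpha-y_\beta$. No partial derivative of $\Phi$ vanishes identically, because $\partial_b\Phi<0$ and $\Phi=y_\alpha$ on $\{u_b=0\}$.

Let $V'\in\mathcal V\setminus\{V\}$ have top edge $(a',b';D')$ and ends $\alpha',\beta'$. We claim that $\Phi$ is not of the form $F(y_{\alpha'},y_{\beta'})$. Suppose that it is.

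If $\{a,b\}\neq\{a',b'\}$, say $a\notin\{a',b'\}$, then $\Phi$ is constant on $\{u_{a'}=u_{b'}=0\}$. This contradicts its strict monotonicity in $u_a$.

Otherwise we may assume $a'=a$ and $b'=b$. Setting $u_b=0$ gives $y_\alpha=F(y_{\alpha'},0)$, and this identity holds everywhere because neither side involves $u_b$. Varying $u_a$ shows that $F(\cdot,0)$ is strictly increasing. It maps a uniform variable to a uniform variable, so it is the identity. By Step 1, $\alpha=\alpha'$. In the same way $\beta=\beta'$, so $V=V'$, a contradiction.

In the coordinates $(s,t,z)=H_{V'}(u)$, the gradient $\nabla_z\Phi$ therefore does not vanish identically. By analyticity, there is an open set $O\subset(0,1)^d$ of full measure on which all these gradients and all $\partial_e\Phi$ are nonzero.

**Step 3: Changing one vine.** Let $c\in\mathcal K$ and $V\in\mathcal V$. We construct a density in $\mathcal K$ for which, up to errors of at most $\delta$,

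- $I_V$ and $\int c\log c$ increase by $t(V)$,
- all other mutual informations are unchanged, and
- all partial copulas are unchanged in the uniform metric.

Choose a smooth, positive, 1-periodic function $\varphi$ with $\int_0^1\varphi=1$ and $\int_0^1\varphi\log\varphi=t(V)$. A multiple of $\exp(\lambda\cos2\pi x)$ with suitable $\lambda\ge0$ will do. Let $\chi$ be smooth, with values in $[0,1]$ and compact support in $O$. Let $E_e$ denote integration over $u_e$, and define
$$g_n=c\,\chi\cdot\big(\varphi(n\Phi)-1\big),\qquad c_n=c+\prod_{e=1}^d(\mathrm{Id}-E_e)\,g_n .$$

The function $\varphi-1$ has a bounded antiderivative $\Psi$. In any group of coordinates $z$ with $\nabla_z\Phi\neq0$ on the support of $\chi$,
$$\varphi(n\Phi)-1=\frac{\nabla_z\Phi\cdot\nabla_z[\Psi(n\Phi)]}{n\,|\nabla_z\Phi|^2}.$$
Integration by parts produces no boundary terms. By Step 2 and (10), it gives the uniform bounds
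$$E_eg_n=O(1/n)\ \text{ for all }e,\qquad\pi_{V'}g_n=O(1/n)\ \text{ for all }V'\in\mathcal V\setminus\{V\}.$$
Thus $c_n=c\,(1-\chi+\chi\varphi(n\Phi))+O(1/n)$ uniformly. Since $E_e(c_n-c)=0$ for all $e$, we have $c_n\in\mathcal K$ for large $n$. Moreover, $\pi_{V'}c_n\to\pi_{V'}c$ uniformly for $V'\ne V$, which settles the other vines.

For $V$ itself, compare $c_n$ with $\tilde c_n=c\,\varphi(n\Phi)$. We have
$$(\pi_V\tilde c_n)(s,s')=c_V(s,s')\,\varphi\big(n(s-s')\big).$$
Since $\partial_a\Phi>0$, we may use $\Phi$ as a variable of integration. The Riemann–Lebesgue lemma for periodic functions then gives
$$\int\tilde c_n\log\tilde c_n=\int\varphi(n\Phi)\,c\log c+\int c\,(\varphi\log\varphi)(n\Phi)\ \longrightarrow\ \int c\log c+t(V).$$
Likewise, $\int\pi_V\tilde c_n\log\pi_V\tilde c_n\to I_V+t(V)$, and the distribution function of $\pi_V\tilde c_n$ converges uniformly to $C_V$.

Finally,
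$$\|\pi_Vc_n-\pi_V\tilde c_n\|_1\le\|c_n-\tilde c_n\|_1\le\|c\|_\infty\|\varphi-1\|_\infty\|1-\chi\|_1+O(1/n).$$
For large $n$, these four functions take values in a compact subinterval of $(0,\infty)$ that does not depend on $\chi$. On this interval, $x\log x$ is Lipschitz. Since $O$ has full measure, we can first make $\|1-\chi\|_1$ small and then take $n$ large. The density $c_n$ then has the required properties.

**Step 4.** Starting from $c_0$, apply Step 3 once for each $V\in\mathcal V$. The resulting density satisfies
$$I_V=t(V)\ \text{ and }\ C_V=C^\perp\ \text{ for }V\in\mathcal V,\qquad \int c\log c=\sum_{V\in\mathcal V}t(V),$$
each up to an error of at most $(|\mathcal V|+1)\delta$. The partial copulas with $V\notin\mathcal V$ are those of $c_0$. For sufficiently small $\delta$, assertions (i)–(iii) follow from (3). ∎

### A.7. Proof of Corollary 2

For each $V^*\in\mathcal V$, apply Theorem 4 with $t=(M+\varepsilon)\mathbf 1_{\{V^*\}}$. The KLD is then at most $\varepsilon$ for $V^*$ and at least $M$ for every other vine. For this copula, $(C^\perp,0)$ is an admissible answer to every query $V\ne V^*$, and we use this answer.

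Fix the internal randomness of the procedure, and run it with all answers equal to $(C^\perp,0)$. It queries or returns at most $N+1$ vines. If $V^*$ is not among them, the actual run is identical and $\hat V\ne V^*$. For uniformly distributed $V^*$, we therefore have $\mathbb P(\hat V=V^*)\le(N+1)/|\mathcal V|$. The same bound must then hold for at least one fixed $V^*$. ∎
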